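# Forward-Looking Protection Adoption Against Degree-Based SIS Epidemics: All Nash Equilibria Converge, at Every Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adoption of partially effective protection against a susceptible-infected-susceptible (SIS) epidemic, under the degree-based mean-field approximation with a common recovery rate. For myopic agents, Satapathi and Hota proved that the endemic equilibrium is unique, and they left forward-looking agents for future work. We let agents minimize the discounted integral of the same costs, so that their switched dynamics is the case of an infinite discount rate. Our main result holds for every positive discount rate. A Nash equilibrium exists from each nonzero initial state. Above the epidemic threshold, every such equilibrium converges exponentially to a unique endemic stationary equilibrium, which is Lyapunov stable. At or below the threshold, the infection dies out. No smallness or monotonicity condition is imposed. The equilibrium path itself is shown to be unique when the discount rate is large and, outside a borderline case, when the initial state is near the endemic one. The force of infection also converges when finitely many types of agents differ in their discount rates, costs and protective measures.

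## 1 Introduction

Predicting the course of an epidemic among self-interested agents is difficult for two reasons. First, agents with different numbers of contacts face different risks, so they take up protection at different times. Second, when reinfection is possible, the value of avoiding infection today depends on the risk expected tomorrow. An agent who expects to be infected soon in any case has little reason to protect itself, and its choice helps to bring about the prevalence that it expects. Uniqueness of the steady state does not exclude waves sustained by such expectations. We show that they cannot persist in the degree-based mean-field (DBMF) approximation [2] of the SIS epidemic.

When behavior is fixed, global stability of the networked SIS epidemic is classical [3]. Strategic behavior has been added along two lines. In the first, agents respond to the current risk. Convergence under instantaneous best responses in a well-mixed population is studied in [4] for perfect protection and in [5, Proposition 2] for partial protection. In a related model, learning can destabilize the endemic state [6]. The work closest to ours is that of Satapathi and Hota [1], who allow heterogeneous degrees and obtain a switched epidemic dynamics. Their Theorem 1 establishes the existence and uniqueness of its endemic equilibrium. They illustrate convergence by simulation, and they name forward-looking agents as an open direction.

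In the second line, agents anticipate the epidemic. Toxvaerd [7] characterizes equilibrium prevention in a well-mixed SIS model, and steady states with distancing and vaccination are analyzed in [8]. Other models with rational expectations can be indeterminate or unstable near the endemic state [9]. The recent analysis of a distancing game in [10] uses the monotonicity of risk in the absence of recovery. In the theory of mean field games, convergence to a stationary state is usually derived from Lasry–Lions monotonicity [11], from a mild violation of it [12], or from small interactions [13]. These results do not cover our game, where the population enters through the transition rates, the interaction may be strong, and best responses are discontinuous.

In this paper, we keep the epidemic model and the costs of [1] and let the agents discount the future at any rate $r\in(0,\infty]$. The case $r=\infty$ is the switched dynamics of [1]. Theorem 1 below extends [1, Theorem 1] to every $r$. It also strengthens uniqueness among stationary states to stability and exponential convergence of all equilibrium paths that start with some infection. In particular, there is no nonconstant periodic equilibrium. Theorem 2 gives convergence of the force of infection in populations that mix myopic and forward-looking agents. We prove uniqueness of the path only for large $r$, or near an endemic state that is not borderline. The convergence results do not depend on it.

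The proof rests on a dissipation inequality in the sense of Willems [15], whose link with turnpike behavior is known in optimal control [16]. We use the Volterra function $\xi-1-\ln\xi$, which is standard in epidemic models [17], and our treatment of the best response was suggested by the multipliers of Zames and Falb [18]. The new ingredient is Proposition 2, which gives one such inequality for all discount rates.

## 2 Networked SIS Epidemic with Forward-Looking Agents

### 2.1 Degree-Based Mean-Field Approximation

We follow the notation of [1]. A proportion $m_d>0$ of the agents has degree $d\in\mathcal D=\{1,\dots,d^{\max}\}$, and $d^{\mathtt{avg}}=\sum_d dm_d$. Within degree $d$, the infected proportion is $y^d$ and the susceptible proportion is $s^d=1-y^d$. The unprotected fractions of the susceptible and infected agents are measurable functions $z^d_{\mathtt S},z^d_{\mathtt I}:[0,\infty)\to[0,1]$. The epidemic obeys

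$$\dot y^d=-\gamma y^d+(1-y^d)\,a^d\,d\,\Theta,\qquad a^d:=\alpha+(1-\alpha)z^d_{\mathtt S},\tag{1}$$

where the force of infection per contact is

$$\Theta:=\sum_{d}\frac{dm_d}{d^{\mathtt{avg}}}\big(\beta^d_{\mathtt U}z^d_{\mathtt I}+\beta^d_{\mathtt P}(1-z^d_{\mathtt I})\big)y^d .$$

The recovery rate $\gamma$, the residual susceptibility $\alpha$ under protection, and the transmission rates $\beta^d_{\mathtt U},\beta^d_{\mathtt P}$ all lie in $(0,1)$. We always assume $\mathbf y(0)\ne0$, so that $0<\Theta(t)<1$. Statements about strategies and derivatives are understood to hold for almost every $t$.

Set $w_d:=dm_d\beta^d_{\mathtt P}/d^{\mathtt{avg}}$ and $\mathcal R:=\gamma^{-1}\sum_d w_dd$. This is the number denoted by $\mathcal R(d^{\max}+1)$ in [1]. When $\mathbf z_{\mathtt I}=0$, we have

$$\Theta=\sum_d w_dy^d,\qquad \frac{\dot\Theta}{\Theta}=\sum_d w_d\,d\,a^ds^d-\gamma.\tag{2}$$

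### 2.2 Game-Theoretic Protection Adoption

A susceptible agent pays $c_{\mathtt P}>0$ per unit time for protection and loses $L>0$ upon infection. An infected agent pays $c_{\mathtt{IP}}>0$ per unit time if protected and $c_{\mathtt{IU}}>c_{\mathtt{IP}}$ otherwise.

An agent of degree $d$ takes $\Theta(\cdot)$ as given and chooses measurable probabilities $\zeta_{\mathtt S}(t),\zeta_{\mathtt I}(t)$ of being unprotected. With $a=\alpha+(1-\alpha)\zeta_{\mathtt S}$, its probability of being infected solves $\dot p=-\gamma p+(1-p)ad\Theta$, $p(0)=y^d(0)$. For $0<r<\infty$, its cost is

$$\int_0^\infty e^{-rt}\Big[(1-p)\big(c_{\mathtt P}(1-\zeta_{\mathtt S})+Lad\Theta\big)+p\big(c_{\mathtt{IU}}\zeta_{\mathtt I}+c_{\mathtt{IP}}(1-\zeta_{\mathtt I})\big)\Big]\,\mathrm dt.\tag{3}$$

A solution $(\mathbf y,\mathbf z)$ of (1) is a *Nash equilibrium* if $(z^d_{\mathtt S},z^d_{\mathtt I})$ minimizes (3) for each $d$. It is an *endemic stationary equilibrium* if it is also constant in time.

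Let

$$\rho:=r+\gamma,\qquad C:=\rho L+c_{\mathtt{IP}},\qquad \kappa:=\frac{c_{\mathtt P}}{1-\alpha},\qquad H(\xi):=\min\{\xi,\;c_{\mathtt P}+\alpha\xi\}.$$

The function $H$ is concave and increasing, with a kink at $\kappa$, and $H(\kappa)=\kappa$. We define the *effective loss* from infection as the bounded solution of

$$\dot\ell^d=\rho\,\ell^d-C+H(d\,\Theta\,\ell^d).\tag{4}$$

**Lemma 1.** *Let $r<\infty$. For every measurable $\Theta:[0,\infty)\to[0,1]$, equation (4) has exactly one bounded solution. It takes values in $[C/(\rho+d),\,C/\rho]$, and the solutions for two inputs satisfy*

$$|\ell^d(t)-\tilde\ell^d(t)|\le\frac{dC}{\rho}\int_t^\infty e^{-\rho(\tau-t)}|\Theta(\tau)-\tilde\Theta(\tau)|\,\mathrm d\tau.\tag{5}$$

*A solution of (1) is a Nash equilibrium if and only if, for every $d$,*

$$z^d_{\mathtt I}=0,\qquad z^d_{\mathtt S}=1\ \text{ when } d\Theta\ell^d<\kappa,\qquad z^d_{\mathtt S}=0\ \text{ when } d\Theta\ell^d>\kappa.\tag{6}$$

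*Proof.* The right side of (4) is nonpositive at $C/(\rho+d)$ and nonnegative at $C/\rho$. The solution with $\ell(T)=C/\rho$ therefore stays between these values on $[0,T]$. Letting $T\to\infty$ and applying the Arzelà–Ascoli theorem gives a bounded solution.

For two inputs, we have

$$(\ell-\tilde\ell)'=(\rho+bd\Theta)(\ell-\tilde\ell)+bd\,\tilde\ell\,(\Theta-\tilde\Theta),$$

where $b(t)\in[0,1]$ is a difference quotient of $H$. Integrating backward from infinity gives uniqueness and (5).

Next, subtract the derivative of $e^{-rt}(1-p)(\ell-L)$ from the integrand of (3). Up to terms that do not depend on $\zeta$, the cost becomes

$$\int_0^\infty e^{-rt}\Big[(1-p)\big(c_{\mathtt P}(1-\zeta_{\mathtt S})+ad\Theta\ell-H(d\Theta\ell)\big)+p\,\zeta_{\mathtt I}(c_{\mathtt{IU}}-c_{\mathtt{IP}})\Big]\mathrm dt.$$

Both terms are nonnegative, and $0<p(t)<1$ for $t>0$. The integral vanishes exactly when $\zeta$ satisfies (6). ∎

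As $r\to\infty$, the bounds in Lemma 1 give $\ell^d\to L$ uniformly. For $r=\infty$, we accordingly set $\ell^d\equiv L$ and define Nash equilibria by (1) and (6). These are the solutions of the switched dynamics [1, Eq. (14)].

**Remark 1.** The proof shows that $\ell^d(t)$ decreases when future values of $\Theta$ increase. This is the feedback through expectations described in the introduction.

## 3 Analysis of Equilibrium

We begin with stationary equilibria. Define

$$L_r:=L+\frac{c_{\mathtt{IP}}-\kappa}{r+\gamma},\qquad \Theta^d_{th}:=\frac{\kappa}{dL_r},$$

with $L_\infty:=L$, and with $\Theta^d_{th}:=+\infty$ if $L_r\le0$.

**Proposition 1.** *Let $r\in(0,\infty]$. An endemic stationary equilibrium $(\mathbf y_\star,\mathbf z_\star)$ exists if and only if $\mathcal R>1$, and it is then unique. If $\Theta_\star$ is its force of infection, susceptible agents of degree $d$ are unprotected when $\Theta_\star<\Theta^d_{th}$ and protected when $\Theta_\star>\Theta^d_{th}$.*

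*Proof.* Let $\Theta>0$ be constant. For $r<\infty$, the effective loss is constant, and $\xi=d\Theta\ell^d$ solves $\rho\xi/(d\Theta)+H(\xi)=C$. The left side increases with $\xi$, so $\xi-\kappa$ has the sign of $d\Theta L_r-\kappa$. The same is true for $r=\infty$. Thus (6) is the stated threshold rule.

Stationarity of (1) means that $y^d=a^dd\Theta/(\gamma+a^dd\Theta)$ and

$$\sum_d\frac{w_d\,a^d\,d}{\gamma+a^dd\,\Theta}=1.\tag{7}$$

Each term is strictly increasing in $a^d$ and strictly decreasing in $\Theta$. Under the threshold rule, the left side is therefore strictly decreasing in $\Theta$. It is continuous except at the thresholds. At each threshold a single degree is indifferent, and varying its $a^d$ covers the jump exactly once. The left side tends to $\mathcal R$ as $\Theta\downarrow0$ and is less than $\sum_dw_d<1$ at $\Theta=1$. The claim follows. ∎

For $r=\infty$ this is the existence and uniqueness statement of [1, Theorem 1]. We call a degree $j$ *marginal* if $\Theta_\star=\Theta^j_{th}$. There is at most one marginal degree.

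We now compare an arbitrary Nash equilibrium with the stationary one. Suppose $\mathcal R>1$, fix a degree $d$, omit its superscript, and mark stationary values with a star. Define

$$x:=\frac{\Theta}{\Theta_\star},\qquad u:=\frac{\ell}{\ell_\star},\qquad f:=a\,d\,\Theta_\star .$$

Then $\dot s=\gamma(1-s)-fxs$ and $s_\star(\gamma+f_\star)=\gamma$. We also introduce the auxiliary variable

$$v(t):=\int_t^\infty(\gamma+f(\tau))\exp\Big(-\int_t^\tau(\gamma+fx)\Big)\mathrm d\tau .$$

It satisfies $\gamma/(\gamma+d)\le v\le(\gamma+d)/\gamma$ and

$$\dot v=\gamma(v-1)+f(xv-1)=(\gamma+fx)(v-1)+f(x-1).\tag{8}$$

Finally, let $\phi(\xi):=\xi-1-\ln\xi\ge0$, with $\phi(0)=+\infty$, and let

$$W:=s(1-v)+s_\star\ln v=(s-s_\star)(1-v)-s_\star\phi(v).\tag{9}$$

Maximizing over $v>0$ shows that $W\le s_\star\phi(s/s_\star)$.

**Proposition 2.** *Let $\mathcal R>1$ and $r\in(0,\infty]$. For each degree, there is a locally Lipschitz function $Q:(0,\infty)^2\to[0,\infty)$ with $Q(1,1)=0$ such that, along every Nash equilibrium,*

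$$\dot W=-(x-1)(fs-f_\star s_\star)-\gamma\frac{(v-1)^2}{v}+s_\star(f-f_\star)\Big(x-\frac1v\Big),\tag{10}$$

$$(f-f_\star)\Big(x-\frac1v\Big)\le\frac{\mathrm d}{\mathrm dt}Q(u,v).\tag{11}$$

The proof is in Appendix A.2. The identity (10) holds for any behavior. Optimality enters through (11), which bounds the only term that could sustain an oscillation by the derivative of a bounded quantity.

We can now state the main result. The distance of an initial state from $\mathbf y_\star$ is measured by

$$\mathcal E(\mathbf y):=\Theta_\star\,\phi\Big(\frac{\sum_dw_dy^d}{\Theta_\star}\Big)+\sum_dw_d\,s^d_\star\,\phi\Big(\frac{1-y^d}{s^d_\star}\Big).$$

**Theorem 1.** *Let $r\in(0,\infty]$. A Nash equilibrium exists from every $\mathbf y(0)\neq0$, and the following statements hold.*

1. *If $\mathcal R\le1$, every Nash equilibrium satisfies $\Theta(t)\le\Theta(0)/(1+t\Theta(0))$. In particular, $\mathbf y(t)\to0$.*

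2. *If $\mathcal R>1$, there are $K,\mu>0$, depending only on the parameters, such that every Nash equilibrium satisfies*

   $$\int_0^\infty(\Theta(t)-\Theta_\star)^4\,\mathrm dt\le K\,\mathcal E(\mathbf y(0)),\tag{12}$$

   $$\|\mathbf y(t)-\mathbf y_\star\|+\|\mathbf z(t)-\mathbf z_\star\|\le Me^{-\mu t},\tag{13}$$

   *where $M<\infty$ may depend on the equilibrium. The state $\mathbf y_\star$ is Lyapunov stable: for each $\varepsilon>0$, all Nash equilibria that start close enough to it remain within $\varepsilon$ of it. The only Nash equilibrium starting at $\mathbf y_\star$ is the stationary one. Moreover:*

   *(a) If no degree is marginal, then $\mathbf z(t)=\mathbf z_\star$ after a finite time.*

   *(b) If $j$ is marginal and $0<z^j_{\mathtt S\star}<1$, then $\Theta(t)=\Theta_\star$ after a finite time.*

3. *In cases 2(a) and 2(b), the Nash equilibrium is unique from every initial state in a neighborhood of $\mathbf y_\star$. For any value of $\mathcal R$, there is also an $r_0<\infty$, depending only on the other parameters, such that for $r\in[r_0,\infty]$ the Nash equilibrium is unique from every $\mathbf y(0)\ne0$.*

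Existence is proved in Appendix A.1 and the rest in Appendix A.3. Cases (a) and (b) omit only the borderline situation in which a marginal degree plays a pure strategy. The bounds (12) and (13) and Lyapunov stability hold there too.

Proposition 2 treats each degree separately and uses little about $H$ beyond concavity. It therefore applies to more diverse populations. Suppose there are finitely many types $i$, each with a degree $d_i\ge1$, a share $m_i>0$, and its own values of $\beta_{\mathtt U},\beta_{\mathtt P},L,c_{\mathtt{IP}},c_{\mathtt{IU}}$ in the ranges above. Each type has its own discount rate $r_i\in(0,\infty]$. Its susceptible agents randomize between no protection and a finite list of measures $(\alpha,c_{\mathtt P})\in(0,1)\times(0,\infty)$, which may depend on $i$. Define $w_i$, $\mathcal R$ and $\mathcal E$ as before, with sums over types.

**Theorem 2.** *Consider such a population with a common recovery rate $\gamma$. A Nash equilibrium exists from every nonzero initial state. If $\mathcal R\le1$, then $\Theta(t)\to0$ along each of them. If $\mathcal R>1$, endemic stationary equilibria exist and all have the same force of infection $\Theta_\star$. Every Nash equilibrium then satisfies $\Theta(t)\to\Theta_\star$, and (12) holds relative to any fixed endemic stationary equilibrium.*

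The proof is in Appendix A.4.

## 4 Numerical Illustration

Theorem 1 reduces the long-run outcome of the game to the scalar equation (7). We take the parameters of [1, Section 4.1]: $\mathcal D=\{1,2,3,4\}$, $m_d=0.25$, $\alpha=0.5$, $\beta^d_{\mathtt P}=0.6$, $\gamma=0.3$, $L=20$ and $c_{\mathtt P}=8$. We add $c_{\mathtt{IP}}=13$. Then $\mathcal R=6$, $\kappa=16$ and $L_r=20-3/(r+0.3)$. Solving (7) gives the following values.

| $r$ | $L_r$ | $\Theta^1_{th},\dots,\Theta^4_{th}$ | $\Theta_\star$ | Marginal degree | Case |
|---|---|---|---|---|---|
| $\infty$ | 20 | 4/5, 2/5, 4/15, 1/5 | 2/5 | 2 | 2(b) |
| 0.45 | 16 | 1, 1/2, 1/3, 1/4 | ≈ 0.423 | none | 2(a) |
| 0.075 | 12 | 4/3, 2/3, 4/9, 1/3 | 4/9 | 3 | 2(b) |

In this example, more patient agents end up with more infection. In general, (7) shows that $\Theta_\star$ is nonincreasing in $L_r$. Patience therefore weakly raises $\Theta_\star$ when $c_{\mathtt{IP}}<\kappa$ and weakly lowers it when $c_{\mathtt{IP}}>\kappa$.

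## 5 Conclusion

In the DBMF protection game with a common recovery rate, foresight changes the endemic state only by replacing $L$ with $L_r$. Above the epidemic threshold, that state attracts every Nash equilibrium with nonzero initial infection, whatever the discount rate. We have not decided whether patient agents who start far from it can follow more than one equilibrium path. Degree-dependent recovery rates and degree-correlated networks also lie outside our proof, which uses the aggregate equation (2).

## Appendix A: Omitted Proofs

Below, $K$ and $c$ denote positive constants that depend only on the parameters and may change from line to line.

### A.1 Existence of Nash Equilibria

The argument is a standard one; see [14]. We use the following result.

**Theorem 3** (Kakutani–Fan–Glicksberg [19]). *Let $Z$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $Z$ to $Z$ with closed graph and nonempty convex values has a fixed point.*

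Let $Z$ be the set of measurable profiles $\mathbf z_{\mathtt S}:[0,\infty)\to[0,1]^{\mathcal D}$ with the weak-* topology of $L^\infty$. It is convex, compact and metrizable. Given $\mathbf z_{\mathtt S}\in Z$, solve (1) with $\mathbf z_{\mathtt I}=0$ and compute the effective losses. Let $\Gamma(\mathbf z_{\mathtt S})$ be the set of profiles that satisfy (6) for these $\Theta$ and $\ell^d$. This set is nonempty and convex.

Suppose $\mathbf z_n\to\mathbf z$ and $\boldsymbol\zeta_n\to\boldsymbol\zeta$ in $Z$, with $\boldsymbol\zeta_n\in\Gamma(\mathbf z_n)$. The states $\mathbf y_n$ are uniformly Lipschitz. Since (1) is affine in $\mathbf z_{\mathtt S}$, each locally uniform limit point solves (1) for $\mathbf z$. Hence $\mathbf y_n\to\mathbf y$ locally uniformly, and by (5) the effective losses converge in the same way.

Consider a compact interval on which $d\Theta\ell^d$ makes some action strictly suboptimal. For large $n$, $\boldsymbol\zeta_n$ gives that action zero weight there, and so does $\boldsymbol\zeta$. Thus $\Gamma$ has a closed graph. Its fixed points are Nash equilibria by (6). ∎

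### A.2 Proof of Proposition 2

**The identity.** From the equations for $s$ and $v$,

$$\frac{\mathrm d}{\mathrm dt}\big[s(v-1)\big]=\gamma(v-1)+fs(x-1),\qquad \frac{\dot v}{v}=\gamma\Big(1-\frac1v\Big)+f\Big(x-\frac1v\Big).$$

Write $f(x-1/v)=f_\star(x-1)+f_\star(1-1/v)+(f-f_\star)(x-1/v)$ and use $s_\star(\gamma+f_\star)=\gamma$. This gives (10).

**The inequality.** Define

$$q:=xu,\qquad k:=\frac uv,\qquad h(\xi):=\frac{H(d\Theta_\star\ell_\star\xi)-H(d\Theta_\star\ell_\star)}{\ell_\star}.$$

The function $h$ is a concave, piecewise linear, increasing bijection of $\mathbb R$ with $h(1)=0$. Condition (6) says that $a$ is a supergradient of $H$ at $d\Theta\ell$. Hence $f$ is a supergradient of $h$ at $q$, and $f_\star$ is a supergradient of $h$ at $1$. In particular,

$$B:=h(q)-h(k)-f(q-k)\ge0 .$$

If $r=\infty$, then $u\equiv1$. Otherwise, (4) becomes

$$\dot u=\rho(u-1)+h(q).\tag{14}$$

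Set $\omega:=h(q)-\dot u+\gamma(u-1)$. Thus $\omega=r(1-u)$ for $r<\infty$ and $\omega=h(q)$ for $r=\infty$. By (8), $k\dot v=\gamma(u-k)+f(q-k)$. Since $v\dot k=\dot u-k\dot v$, we obtain

$$v\dot k=\gamma(k-1)+h(k)+B-\omega.\tag{15}$$

Now let

$$G(\xi):=h^{-1}(\xi)-1-\xi/f_\star .$$

This function is convex and piecewise linear, and $G\ge0=G(0)$. Let $G'$ denote its right derivative, redefined to be $0$ at $0$. Then $G'(\xi)$ is a subgradient at each $\xi$, and

$$\xi\,G'(\xi)\ge0,\qquad G'(\xi)\ge-1/f_\star .\tag{16}$$

The definitions of $B$ and $G$ give

$$(f-f_\star)(q-k)=-B-f_\star\big[G(h(q))-G(h(k))\big].\tag{17}$$

We bound the bracket from below in two steps, passing through $G(\omega)$.

First, let $r<\infty$ and put $g(u):=G'(\rho(1-u))$. By (14), $h(q)=\rho(1-u)+\dot u$. Convexity yields

$$G(h(q))\ge G(\rho(1-u))+g(u)\dot u\ge G(\omega)+g(u)\dot u.\tag{18}$$

The second inequality holds because $\omega=r(1-u)$ lies between $0$ and $\rho(1-u)$, and $G$ is convex with its minimum at $0$. For $r=\infty$, put $g:=0$; the two ends of (18) are then equal.

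Second, (15) and convexity yield

$$\begin{aligned}G(\omega)&\ge G(h(k))+G'(h(k))\big[\gamma(k-1)+B-v\dot k\big]\\&\ge G(h(k))-B/f_\star-G'(h(k))\,v\dot k.\end{aligned}\tag{19}$$

Here we used (16), $B\ge0$, and the fact that $h(k)$ has the sign of $k-1$.

Substitute (18) and (19) into (17). The terms in $B$ cancel, leaving

$$(f-f_\star)(q-k)\le f_\star\big[G'(h(k))\,v\dot k-g(u)\dot u\big].$$

Divide by $u=kv$ and note that $(q-k)/u=x-1/v$. This is (11) with

$$Q(u,v):=f_\star\int_1^{u/v}G'(h(\xi))\frac{\mathrm d\xi}{\xi}-f_\star\int_1^ug(\xi)\frac{\mathrm d\xi}{\xi}.$$

The chain rule applies because the integrands have finitely many jumps, and the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. By (16), we have $(\xi-1)G'(h(\xi))\ge0$ and $(\xi-1)g(\xi)\le0$. Hence $Q\ge0$. ∎

### A.3 Proof of Theorem 1

**Part 1: $\mathcal R\le1$.** By (2) and $a^d\le1$,

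$$\dot\Theta/\Theta\le\gamma(\mathcal R-1)-\sum_dw_d\,d\,y^d\le-\Theta .$$

Integration gives the stated bound.

**Part 2: $\mathcal R>1$.**

*Step 1: convergence of $\Theta$.* Equation (2) can be written as

$$\Theta_\star\frac{\dot x}{x}=\sum_dw_d\,(f^ds^d-f^d_\star s^d_\star).\tag{20}$$

In particular, $x$ and $|\dot x|$ are bounded by $K$. Define

$$V_0:=\Theta_\star\phi(x)+\sum_dw_dW^d,\qquad V:=V_0-\sum_dw_d\,s^d_\star\,Q^d .$$

By (20), the derivative of $\Theta_\star\phi(x)$ cancels the weighted sum of the first terms in (10). Proposition 2 therefore gives

$$\dot V\le-\gamma\sum_dw_d\frac{(v^d-1)^2}{v^d}.\tag{21}$$

Each $u^d$ and $v^d$ stays in a compact subset of $(0,\infty)$. Hence $V(0)$ is finite and $V$ is bounded below. It follows that $v^d-1\in L^2(0,\infty)$ for every $d$.

Fix any one degree. By (8), the bound $f\ge\alpha\Theta_\star$ and Young's inequality,

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\big[(v-1)(x-1)^3\big]&=f(x-1)^4+(v-1)(x-1)^2\big[(\gamma+fx)(x-1)+3\dot x\big]\\&\ge c(x-1)^4-K(v-1)^2.\end{aligned}\tag{22}$$

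Thus $x-1\in L^4(0,\infty)$. Since $x$ is Lipschitz, $x\to1$.

From (5), and from (8) integrated backward from infinity, we have

$$|u^d(t)-1|+|v^d(t)-1|\le K\sup_{\tau\ge t}|x(\tau)-1|.\tag{23}$$

Therefore $u^d,v^d\to1$ and $V\to0$. Also $V(0)\le\mathcal E(\mathbf y(0))$, because $Q\ge0$ and $W\le s_\star\phi(s/s_\star)$. Integrating (21) and (22) over $[0,\infty)$ gives

$$\int_0^\infty(x-1)^4\,\mathrm dt\le K\,\mathcal E(\mathbf y(0))+K|x(0)-1|^3 .$$

Since $|\xi-1|^3\le K\phi(\xi)$ on $(0,1/\Theta_\star]$, this proves (12).

*Step 2: convergence of $\mathbf y$ and stability.* Let $\delta:=\sup_{t\ge T}|x(t)-1|$. A nonmarginal degree has $d\Theta_\star\ell^d_\star\ne\kappa$. If $\delta$ is below a suitable constant, (23) and (6) show that such a degree plays its stationary strategy on $[T,\infty)$. There it satisfies

$$\frac{\mathrm d}{\mathrm dt}(s^d-s^d_\star)=-(\gamma+f^d_\star x)(s^d-s^d_\star)-f^d_\star s^d_\star(x-1).\tag{24}$$

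The marginal degree, if there is one, is controlled by the identity

$$\sum_dw_d(s^d-s^d_\star)=-\Theta_\star(x-1).\tag{25}$$

Consequently, for $t\ge T$,

$$\|\mathbf y(t)-\mathbf y_\star\|\le K\big(e^{-\gamma(t-T)}\|\mathbf y(T)-\mathbf y_\star\|+\delta\big).\tag{26}$$

Taking $T$ large proves $\mathbf y\to\mathbf y_\star$ and statement (a).

Since $x$ is Lipschitz, (12) implies $\sup_{t\ge0}|x-1|^5\le K\mathcal E(\mathbf y(0))$. The function $\mathcal E$ is continuous near $\mathbf y_\star$ and vanishes there, so (26) with $T=0$ gives Lyapunov stability. If $\mathbf y(0)=\mathbf y_\star$, it gives $\mathbf y\equiv\mathbf y_\star$, and (1) then forces $\mathbf z=\mathbf z_\star$.

*Step 3: the marginal degree.* Suppose $j$ is marginal. In this step, variables without a superscript refer to $j$, we write $z=z^j_{\mathtt S}$, and $q,k,h,\omega$ are as in Appendix A.2. The only kink of $h$ is at $1$, so $h(q)=f(q-1)$. Hence (15) reduces to

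$$v\dot k=(\gamma+f)(k-1)-\omega.\tag{27}$$

Choose $T$ so that $\|\mathbf y-\mathbf y_\star\|\le\delta_1$ on $[T,\infty)$, where $\delta_1$ is a small constant. On this interval, (14), (20), (23) and Step 2 give

$$\Big|\Theta_\star\frac{\dot x}{x}-w_js(f-f_\star)\Big|\le K\|\mathbf y-\mathbf y_\star\|,\qquad|\dot u|\le K\delta_1.\tag{28}$$

By (6), $z=0$ when $q>1$ and $z=1$ when $q<1$. For $\delta_1$ small enough, (28) therefore implies

$$\begin{aligned}z_\star>0,\ q>1&\implies\dot x\le-c,\ \ \dot q\le-c,\\ z_\star<1,\ q<1&\implies\dot x\ge c,\ \ \dot q\ge c.\end{aligned}\tag{29}$$

Suppose $z_\star>0$. By (29), $q\le1$ from some time on. From that time on, we also have $u\ge1$: this is trivial for $r=\infty$, and otherwise (14) gives

$$u(t)-1=-\int_t^\infty e^{-\rho(\tau-t)}h(q(\tau))\,\mathrm d\tau\ge0 .$$

Hence $\omega\le0$. It follows that $k\le1$, since otherwise (27) would make the bounded function $k$ grow without bound. The same argument applies with all signs reversed when $z_\star<1$. So, after some time $T'$,

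$$z_\star>0\implies q\le1,\ u\ge1,\ k\le1;\qquad z_\star<1\implies q\ge1,\ u\le1,\ k\ge1.\tag{30}$$

If $0<z_\star<1$, then $q=u=1$ and thus $x=1$ after $T'$. This proves (b).

We claim that in every case, for all large $t$ and all $d$,

$$(f^d-f^d_\star)\Big(x-\frac1{v^d}\Big)\le0,\qquad|\dot x|+\|\mathbf z-\mathbf z_\star\|\le K\|\mathbf y-\mathbf y_\star\|.\tag{31}$$

At times when $\mathbf z=\mathbf z_\star$, this follows from (20). That covers the case with no marginal degree.

Otherwise $z\ne z_\star$ for the marginal degree. If $z<z_\star$, then $z_\star>0$ and $z<1$. By (30) and (6), $q=1\ge k$. Likewise, $z>z_\star$ gives $q=1\le k$. In both cases $(f-f_\star)(q-k)\le0$, which is the first inequality in (31).

Almost everywhere on $\{q=1\}$ we have $\dot q=0$, so $\dot x/x=-\dot u/u$. This equals $\rho(x-1)$ for $r<\infty$, by (14), and equals $0$ for $r=\infty$. The bound on $|\dot x|$ follows, and (28) then bounds $|z-z_\star|$.

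*Step 4: the exponential rate.* We consider only times large enough for (24) and (31) to hold and for $x\ge1/2$. By (10), (20) and (31),

$$\dot V_0\le-c\sum_d(v^d-1)^2 .$$

Let $P$ be the sum of $(s^d-s^d_\star)^2$ over the nonmarginal degrees. By (24) and (25),

$$\dot P\le-\gamma P+K(x-1)^2,\qquad\|\mathbf y-\mathbf y_\star\|^2\le K\big(P+(x-1)^2\big).$$

By (8) and (31),

$$\frac{\mathrm d}{\mathrm dt}\big[(v^1-1)(x-1)\big]\ge\alpha\Theta_\star(x-1)^2-K|v^1-1|\,\|\mathbf y-\mathbf y_\star\|.$$

For a small constant $\epsilon_1>0$, the function $Y:=\epsilon_1P-(v^1-1)(x-1)$ therefore satisfies

$$\dot Y\le-c\|\mathbf y-\mathbf y_\star\|^2+K(v^1-1)^2 .$$

Put $N:=\|\mathbf y-\mathbf y_\star\|^2+\sum_d(v^d-1)^2$ and $U:=V_0+\epsilon_2Y$, with $\epsilon_2>0$ small. Then $\dot U\le-cN$, and the second expression in (9) gives $|U|\le KN$.

Since $U\to0$, we have $U(t)\ge c\int_t^\infty N\ge0$. Moreover $\dot U\le-(c/K)U$. Hence $\int_t^\infty N$ decays exponentially, at a rate that depends only on the parameters. As $\mathbf y$ is Lipschitz, $\|\mathbf y(t)-\mathbf y_\star\|^3\le K\int_t^\infty N$. Together with (31), this proves (13).

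**Part 3: uniqueness of the path.**

*Initial states near $\mathbf y_\star$.* By Lyapunov stability, Steps 2 and 3 apply with $T=0$ to every equilibrium that starts close enough to $\mathbf y_\star$. Thus nonmarginal degrees always play their stationary strategies. In case (a), this determines the path.

In case (b), (29) shows that $q$ moves monotonically to $1$, reaches it at some time $t_1\ge0$, and stays there. Then $u=x=1$ on $[t_1,\infty)$. If $q(0)>1$, then $z=0$ and $x$ is strictly decreasing on $[0,t_1]$. So $x(0)>1$, and $t_1$ is the first time at which $x=1$. The case $q(0)<1$ is symmetric, and $q(0)=1$ gives $x(0)=1$.

The sign of $x(0)-1$ therefore determines $t_1$ and the path up to $t_1$. Afterwards, (24) and (25) with $x=1$ determine $\mathbf y$, and (1) determines $\mathbf z$.

*Large discount rates.* In this argument, constants do not depend on $r\ge1$. Let $\Delta>0$ be the smallest gap between the numbers $\theta_d:=\kappa/(dL)$, with $\Delta:=1$ if there is only one degree. By Lemma 1, for large $r$ each switching level $\kappa/(d\ell^d(t))$ is within $\Delta/8$ of $\theta_d$. By (2), there is a $T_0>0$ such that $\Theta$ varies by at most $\Delta/8$ on each interval $I_n:=[nT_0,(n+1)T_0]$.

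Take two equilibria with the same initial state, and set

$$\eta:=\ln(\Theta/\tilde\Theta),\qquad D:=|\eta|+\|\mathbf y-\tilde{\mathbf y}\|,\qquad\nu_n:=\max_d\sup_{I_n}\big|\ln(\ell^d/\tilde\ell^d)\big|.$$

By (1) and (2), $D$ is Lipschitz with constant $K$. Also $|\Theta-\tilde\Theta|\le|\eta|$. We claim that, for some constant $A\ge1$,

$$\sup_{I_n}D\le A\big(D(nT_0)+\nu_n\big).\tag{32}$$

If $|\Theta-\tilde\Theta|\ge\Delta/8$ at time $nT_0$, this follows from the Lipschitz bound.

Otherwise, both $\Theta$ and $\tilde\Theta$ stay within $\Delta/4$ of $\Theta(nT_0)$ on $I_n$. Let $\theta_j$ be a threshold nearest to $\Theta(nT_0)$. All other thresholds are at distance at least $\Delta/2$ from $\Theta(nT_0)$. So each degree $d\ne j$ plays the same pure action in both equilibria, and for $t\in I_n$,

$$|y^d(t)-\tilde y^d(t)|\le KD(nT_0)+K\int_{nT_0}^tD .$$

Whenever $|\eta|>\nu_n$, the difference $\Theta\ell^j-\tilde\Theta\tilde\ell^j$ has the sign of $\eta$. Then (6) gives $(a^j-\tilde a^j)\eta\le0$, and (2) gives $\frac{\mathrm d}{\mathrm dt}|\eta|\le KD$. Hence

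$$|\eta(t)|\le D(nT_0)+\nu_n+K\int_{nT_0}^tD .$$

Finally, $w_j|y^j-\tilde y^j|\le|\eta|+\sum_{d\ne j}w_d|y^d-\tilde y^d|$. Grönwall's inequality now proves (32).

Let $\lambda:=T_0^{-1}\ln(2A)$ and $S:=\sup_n(2A)^{-n}\sup_{I_n}D$. The number $S$ is finite because $D$ grows at most linearly, and $D(t)\le Se^{\lambda t}$. For $\rho>\lambda$, Lemma 1 gives

$$\nu_n\le\frac{KS(2A)^{n+1}}{\rho-\lambda},$$

and $\nu_n=0$ if $r=\infty$. Since $D(0)=0$, (32) yields

$$S\le\Big(\frac12+\frac{2A^2K}{\rho-\lambda}\Big)S .$$

For large $r$, this forces $S=0$. The two equilibria then have the same states and, by (1), the same strategies. ∎

### A.4 Proof of Theorem 2

For type $i$, let $H_i(\xi)$ be the minimum of $\xi$ and of the functions $c_{\mathtt P}+\alpha\xi$ on its list. Then $H_i$ is concave and piecewise linear, its slopes lie in $(0,1]$, and $H_i(\xi)=\xi$ near $0$. Let $a^i$ be the mean susceptibility under the strategy of type $i$.

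The proof of Lemma 1 applies with $H_i$ in place of $H$, and with the mean cost of protection in place of $c_{\mathtt P}(1-\zeta_{\mathtt S})$. It shows that a strategy is optimal exactly when infected agents protect and susceptible agents use only actions that attain $H_i(d_i\Theta\ell^i)$. For $r_i=\infty$, this condition with $\ell^i\equiv L_i$ is the definition. In particular, $a^i$ is a supergradient of $H_i$ at $d_i\Theta\ell^i$, and every supergradient arises from an optimal mixture. Appendix A.1, with strategies taking values in simplices, gives existence. Part 1 of Appendix A.3 is unchanged.

For constant $\Theta$, the number $\xi_i=d_i\Theta\ell^i$ solves $\rho_i\xi_i/(d_i\Theta)+H_i(\xi_i)=C_i$, or equals $d_i\Theta L_i$ if $r_i=\infty$. It is continuous and strictly increasing in $\Theta$, and it tends to $0$ with $\Theta$. The optimal values of $a^i$ thus form a nonincreasing step function of $\Theta$ with its jumps filled in, equal to $1$ near $0$. As in Proposition 1, when $\mathcal R>1$ equation (7) can be satisfied at exactly one value $\Theta_\star$.

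Fix any stationary equilibrium with this value. The proof of Proposition 2 used only (1), (4), the supergradient condition, and the fact that $H$ is concave and piecewise linear with positive slopes. It therefore applies to each type with its own discount rate. Equation (20) holds because $\gamma$ is common to all types. Step 1 of Appendix A.3, with $\alpha$ replaced by the smallest slope of the functions $H_i$, now gives $\Theta\to\Theta_\star$ and (12). ∎
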